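\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\F}{\mathbb{F}}

\title{Quadratic Programming over Linearly Ordered Fields:\\
Attainment by Eliminating One Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic function that is bounded from below on a non-empty polyhedron has a
minimizer there. Plutenko recently proved this over every linearly ordered field,
by diagonalizing the objective and descending to the facets of the polyhedron. We
give a shorter proof that uses neither the theory of quadratic forms nor that of
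polyhedra. When all variables but one are fixed, the best value of the remaining
one is given by one of finitely many affine functions of the others. Substituting
these functions lowers the number of variables, and induction ends the proof. The
argument needs a lower bound only along each feasible ray. The same substitution
also yields an exact algorithm that reports infeasibility, a ray of unboundedness,
or a global minimizer.
\end{abstract}

\section{Introduction}

The basic existence theorem of quadratic programming (QP) is due to Frank and
Wolfe~\cite{FW}: a real quadratic function, convex or not, attains its infimum on
a non-empty polyhedron whenever that infimum is finite. Blum and Oettli~\cite{BO}
gave a direct analytical proof. Eaves~\cite{Eaves71} showed that a lower bound on
each feasible ray is enough, and Perold~\cite{Perold} extended this to a wider
class of objectives.

The statement makes sense over any linearly ordered field, but there a bounded set
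need not have an infimum, and compactness arguments are lost.
Plutenko~\cite[Theorem~4.1]{Plutenko} proved that a lower bound on the polyhedron
still forces attainment, and called this the generalized Eaves' theorem. His proof
reduces to a full-dimensional polyhedron, brings the objective to a diagonal
normal form, and uses that form to compare interior points with points on the
facets. A further argument, based on orthants and slices, gives a decision
procedure~\cite[Theorem~5.1]{Plutenko}.

Our method comes from quantifier elimination. Replacing a variable by finitely
many test terms is the technique of Weispfenning~\cite{W88} and of Loos and
Weispfenning~\cite{LW} for linear formulas over ordered fields. Weispfenning also
applied elimination to non-convex quadratic optimization in the report~\cite{W94},
whose text we have not been able to consult; we claim no priority for the
technique. Over $\mathbb{R}$, Lee, Li and Pham~\cite[Claim~3.2 and Lemma~3.2]{LLP}
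remove a block of variables from a QP by finitely many affine substitutions, which
they obtain \emph{from} the Frank--Wolfe theorem. We argue in the opposite
direction: for a single variable the substitutions can be written down directly,
and the existence theorem follows.

\medskip
\noindent\textbf{Our Contribution.}
First, we prove the generalized Eaves' theorem from one lemma about a parabola on
an interval. The whole proof consists of Lemma~\ref{lem:elim} and the induction in
Theorem~\ref{thm:main}, and it invokes no outside result. At no extra cost it
gives the stronger ray form of the theorem.

Second, we derive from the same lemma a decision procedure with a short
correctness proof. This part, Section~\ref{sec:alg}, is not needed for the
existence theorem.

\section{Preliminaries}

\subsection{Linearly Ordered Fields}

We fix a linearly ordered field $\F$ and put $|a|=\max(a,-a)$. All scalars,
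including lower bounds and ray parameters, range over $\F$. In particular, if
$\delta>0$, then $\delta r$ exceeds any given $M\in\F$ as soon as $r>M/\delta$;
this does not require $\F$ to be Archimedean.

\subsection{Polyhedra, Rays and Quadratic Functions}

A \emph{polyhedron} is a set $P=\{x\in\F^n: Ax\le b\}$ with $A\in\F^{m\times n}$
and $b\in\F^m$. We write $A_i$ for the $i$-th row of $A$. Zero rows are allowed,
as are $m=0$ and $n=0$; the space $\F^0$ is a single point. A \emph{ray} is a set
$\{p+rd: r\ge0\}$ with $p,d\in\F^n$ and $d\ne0$. It is \emph{vertical} if only the
last coordinate of $d$ is non-zero.

A function is \emph{affine} if it is a polynomial of degree at most one, and
\emph{quadratic} if it is a polynomial of degree at most two. Both classes are
preserved when a variable is replaced by an affine function of the other variables.

\section{Elimination of One Variable}

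Let $n\ge1$, let $f$ be a quadratic function on $\F^n$, and let $P\subseteq\F^n$
be a polyhedron. Write $x=(y,t)$ with $y\in\F^{n-1}$ and $t\in\F$. Collecting
powers of $t$ gives
\[
f(y,t)=\alpha t^2+\ell(y)\,t+q(y),\qquad
P=\{(y,t): a_it\le w_i(y),\ i=1,\dots,m\},
\]
where $\alpha$ and the $a_i$ are constants, and $\ell$ and the $w_i$ are affine.

\begin{definition}[Test Functions]\label{def:test}
The \emph{test functions} of $(P,f)$ are the affine functions
\[
h_i=\frac{w_i}{a_i}\quad\text{for each $i$ with }a_i\ne0,
\qquad\text{and}\qquad
h_0=\begin{cases}-\ell/(2\alpha)&\text{if }\alpha>0,\\
0&\text{if }\alpha\le0.\end{cases}
\]
\end{definition}

\begin{lemma}[Elimination]\label{lem:elim}
Suppose that $f$ is bounded from below on each vertical ray contained in $P$. Then
for every $(y,t)\in P$ there is a test function $h$ such that
\[
(y,h(y))\in P\qquad\text{and}\qquad f(y,h(y))\le f(y,t).
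\]
\end{lemma}

\begin{proof}
Put $g(s)=f(y,s)$ and $I=\{s\in\F:(y,s)\in P\}$. A constraint with $a_i=0$ holds
for all $s$, because it holds for $s=t$. Every other constraint reads
$s\le h_i(y)$ or $s\ge h_i(y)$. So $I$ is an interval containing $t$, and on each
side it is either unlimited or has an endpoint $h_i(y)\in I$.

\textbf{Case 1: $\alpha>0$, or $g$ is constant.} Then $\alpha\ge0$ and
\[
g(s)=g(h_0(y))+\alpha\,(s-h_0(y))^2 .
\]
Hence $g$ is minimized on $I$ by the point of $I$ nearest to $h_0(y)$. That point
is $h_0(y)$ itself or an endpoint of $I$.

\textbf{Case 2: $\alpha\le0$, and $g$ is not constant.} Put
$\beta=2\alpha t+\ell(y)$ and choose $\varepsilon=\pm1$ with
$\varepsilon\beta\le0$. Then
\[
g(t+\varepsilon r)=g(t)-|\beta|\,r-|\alpha|\,r^2\le g(t)\qquad(r\ge0).
\]
As $g$ is not constant, $\delta=|\alpha|+|\beta|$ is positive. For $r\ge1$ the
displayed value is at most $g(t)-\delta r$, so it has no lower bound. By
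hypothesis, $I$ therefore has an endpoint $t+\varepsilon r$ with $r\ge0$, and $g$
is at most $g(t)$ there.
\end{proof}

\section{Existence of Minima}

The last sentence of the next theorem is \cite[Theorem~4.1]{Plutenko}. In the
sentence before it, the lower bound may depend on the ray.

\begin{theorem}[Generalized Eaves' Theorem]\label{thm:main}
Consider a quadratic function $f$ and a non-empty polyhedron $P\subseteq\F^n$ over
any linearly ordered field $\F$. If $f$ is bounded from below on each ray
contained in $P$, then $f$ has a minimizer on $P$. In particular, a minimizer
exists whenever $f$ is bounded from below on $P$.
\end{theorem}

\begin{proof}
We use induction on $n$. For $n=0$ the set $P$ is a single point.

Let $n\ge1$. For each test function $h$, put
\begin{equation}\label{eq:sub}
\sigma_h(y)=(y,h(y)),\qquad
P_h=\{y\in\F^{n-1}:A\sigma_h(y)\le b\},\qquad
f_h=f\circ\sigma_h .
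\end{equation}
Since $h$ is affine, $P_h$ is a polyhedron, $f_h$ is quadratic, and $\sigma_h$
maps rays in $P_h$ to rays in $P$. By induction, $f_h$ has a minimizer $y_h$ on
$P_h$ whenever $P_h\ne\emptyset$. This gives finitely many points
$\sigma_h(y_h)\in P$.

For any $(y,t)\in P$, Lemma~\ref{lem:elim} provides an $h$ with $y\in P_h$ and
\[
f(y,t)\ge f_h(y)\ge f_h(y_h)=f(\sigma_h(y_h)).
\]
So there is at least one point $\sigma_h(y_h)$, and one with the least value of
$f$ minimizes $f$ on $P$.
\end{proof}

\section{Algorithmic Decidability of Boundedness}\label{sec:alg}

\subsection{The Algorithm in the BSS Model}

We work in the Blum--Shub--Smale (BSS) model~\cite{BSS}, where each field
operation or comparison is one step. The task is to classify an instance $(P,f)$
with $n\ge1$ as \emph{Infeasible}, \emph{Unbounded} or \emph{Optimal}. Over
$\mathbb{R}$, a finite test for boundedness was given by Eaves~\cite{Eaves77}.

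The subproblems~\eqref{eq:sub} alone do not reveal unboundedness. For
$f(y,t)=-yt$ on the quadrant $y,t\ge0$, for example, every $f_h$ is zero. We
therefore use the familiar ``big-$M$'' device: we confine $x$ to a box of radius
$r$, and treat $r$ as one more variable, which is never eliminated.

Let $K$ be a polyhedron, given by a system of inequalities in
$(r,x_1,\dots,x_k)$, and let $g$ be a quadratic function of these variables.
Define a list $L(K,g)$ of affine maps $\F\to\F^{1+k}$ recursively. For $k=0$ it
contains only the identity. For $k\ge1$, in the notation of~\eqref{eq:sub},
\[
L(K,g)=\{\sigma_h\circ\tau:\ h\text{ a test function of }(K,g),\
\tau\in L(K_h,g_h)\}.
\]
Each of these maps has the form $r\mapsto(r,p+rd)$ and is stored as the pair
$(p,d)$.

\begin{algo}\label{alg}
The input is $A$, $b$ and the coefficients of $f$.
\begin{description}
\item[Step 1: Elimination.] Compute $L(K,g)$ for $g(r,x)=f(x)$ and
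\[
K=\{(r,x): Ax\le b,\ -r\le x_j\le r\ \ (j=1,\dots,n)\}.
\]
\item[Step 2: Feasibility.] Keep the pairs $(p,d)$ such that, for every $i$,
either $A_id<0$, or $A_id=0$ and $A_ip\le b_i$. If no pair is kept, return
\emph{Infeasible}.
\item[Step 3: Selection.] For each kept pair, expand
$f(p+rd)=\varphi_2r^2+\varphi_1r+\varphi_0$. Select a pair for which
$(\varphi_2,\varphi_1,\varphi_0)$ is lexicographically least. Put $x^*=p+r_0d$,
where
\[
r_0=\max\bigl(\{0\}\cup\{(b_i-A_ip)/(A_id):A_id<0\}\bigr).
\]
\item[Step 4: Output.] If $\varphi_2=\varphi_1=0$, return \emph{Optimal}, $x^*$
and $f(x^*)$. Otherwise return \emph{Unbounded} and the ray $\{x^*+rd:r\ge0\}$.
\end{description}
\end{algo}

\begin{theorem}[Correctness and Termination]\label{thm:alg}
Algorithm~\ref{alg} stops after at most $(m+2n+1)^n\operatorname{poly}(m,n)$
steps. It returns:
\begin{enumerate}
\item \emph{Infeasible} exactly when $P$ is empty;
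\item \emph{Unbounded} exactly when $f$ has no lower bound on $P$, together with a
ray in $P$ on which $f$ has no lower bound;
\item \emph{Optimal} exactly when $f$ has a minimizer on $P$, together with such a
minimizer.
\end{enumerate}
\end{theorem}

\subsection{Supporting Lemmas}

\begin{lemma}[Candidate Lines]\label{lem:lines}
Suppose that the system defining $K$ includes $-r\le x_j\le r$ for $j=1,\dots,k$.
Then for every $(r,x)\in K$ some $\tau\in L(K,g)$ satisfies $\tau(r)\in K$ and
$g(\tau(r))\le g(r,x)$.
\end{lemma}

\begin{proof}
For $k=0$ take the identity. Let $k\ge1$ and $y=(r,x_1,\dots,x_{k-1})$. The bounds
on $x_k$ leave no vertical ray in $K$, so Lemma~\ref{lem:elim} gives an $h$ with
$y\in K_h$ and $g_h(y)\le g(r,x)$. The bounds on $x_1,\dots,x_{k-1}$ do not
involve $x_k$, so they remain in the system defining $K_h$. By induction, some
$\tau'\in L(K_h,g_h)$ satisfies $\tau'(r)\in K_h$ and $g_h(\tau'(r))\le g_h(y)$.
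Take $\tau=\sigma_h\circ\tau'$.
\end{proof}

Below, ``for large $r$'' means for all $r\in\F$ above some threshold in $\F$.
Finitely many statements that each hold for large $r$ hold simultaneously for
large $r$.

\begin{lemma}[Eventual Sign]\label{lem:sign}
A polynomial $c_er^e+\dots+c_0$ over $\F$ with $c_e\ne0$ has the sign of $c_e$ for
large $r$.
\end{lemma}

\begin{proof}
Put $C=\sum_{j<e}|c_j|$. For $r\ge1+C/|c_e|$ we have
$\bigl|\sum_{j<e}c_jr^j\bigr|\le Cr^{e-1}<|c_e|r^e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
\textbf{Termination.} Every system in the recursion has $m+2n$ inequalities, hence
at most $m+2n+1$ test functions, and the depth is $n$. So there are at most
$(m+2n+1)^n$ pairs. Each is computed and processed in polynomially many steps.

\textbf{Feasibility.} A kept pair satisfies $p+rd\in P$ for all $r\ge r_0$, with
$r_0$ given by the formula in Step~3. For a discarded pair, some polynomial
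$A_i(p+rd)-b_i$ has a positive leading coefficient, so $p+rd\notin P$ for large
$r$.

If $P$ is empty, then no pair is kept. Now let $x\in P$. For large $r$ we have
$(r,x)\in K$, and all discarded pairs are infeasible at $r$.
Lemma~\ref{lem:lines} then gives a \emph{kept} pair $(p',d')$, possibly depending
on $r$, with $f(p'+rd')\le f(x)$. In particular, the algorithm does not return
\emph{Infeasible}.

\textbf{Optimality and unboundedness.} Assume $P\ne\emptyset$, and let
$\varphi(r)=f(p+rd)$ for the selected pair. By Step~3 and Lemma~\ref{lem:sign},
for large $r$ we have $\varphi(r)\le f(p'+rd')$ for all kept pairs $(p',d')$.
Combined with the previous paragraph, this shows that for every $x\in P$,
\begin{equation}\label{eq:key}
\varphi(r)\le f(x)\qquad\text{for large }r.
\end{equation}
If $\varphi$ is constant, it equals $f(x^*)$, and \eqref{eq:key} says that the
feasible point $x^*$ is a minimizer. Otherwise $d\ne0$, and the leading
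coefficient of $\varphi$ is negative, by \eqref{eq:key} and Lemma~\ref{lem:sign}
applied to $\varphi-f(x)$. For any $M\in\F$, the same lemma gives
$\varphi(r)-M<0$ for large $r$. So $f$ has no lower bound on the returned ray,
which lies in $P$.

Each output thus implies the corresponding property. The three properties exclude
one another, so the converse implications hold as well.
\end{proof}

\section{Results and Discussion}

Both the proof in~\cite{Plutenko} and the present one are inductions on the number
of variables, and both examine a quadratic function on an interval.
In~\cite{Plutenko} that examination is the base case. The inductive step then
needs affine hulls, the decomposition of the boundary into facets, diagonalization
of the quadratic form, a normalization of the linear term, and three descent
arguments. Here the examination on an interval is itself the inductive step, and
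none of those ingredients is used. Lower-dimensional polyhedra, singular quadratic
forms and the case $P=\F^n$ need no separate treatment.

What makes this possible is that the coefficient $\alpha$ of $t^2$ does not depend
on $y$. The vertex of the parabola therefore moves affinely with $y$, just as each
constraint bound $h_i(y)$ does, and it can be handled as one more bound. In higher
degree this fails, and so does the theorem. For instance, $(yt-1)^2+y^2$ has its
vertex at $t=1/y$ when $y\ne0$, and its infimum $0$ on $\F^2$ is not attained.

\section{Conclusions}

Over every linearly ordered field, a quadratic program with $m$ constraints that
is bounded from below along its feasible rays reduces to at most $m+1$ programs of
the same kind with one variable fewer. This reduction proves the generalized
Eaves' theorem in its ray form. Applied inside a box of variable radius, it also
decides the status of any instance and produces a minimizer or a ray of
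unboundedness whenever the instance is feasible.

\end{document}
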